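\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}

\def\E{\mathrm{E}}
\def\p{\mathbf{p}}
\def\q{\mathbf{q}}
\def\g{\mathbf{g}}
\def\e{\mathbf{e}}
\def\f{\mathbf{f}}
\def\x{\mathbf{x}}
\def\N{\mathbf{N}}
\def\OPT{\mathrm{OPT}}
\def\na{\mathsf{a}}
\def\nb{\mathsf{b}}
\def\nc{\mathsf{c}}

\begin{document}
\title{The Complexity of Constrained Regret Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A learner facing long-term constraints wants to earn as much as the best fixed decision that is feasible in hindsight, while meeting the constraints on average. If an adversary controls the constraints as well as the rewards, this is possible in some games and impossible in others. We determine how hard it is to tell these games apart, and how hard it is to play the learnable ones. Our games are explicit finite tables with a strictly feasible decision. We show that the minimax value of the larger of regret and violation is $vT\pm O(\sqrt T)$ for a constant $v$, so every learnable game can be learned at rate $\sqrt T$. We then prove that a polynomial-time algorithm attaining this rate, or any rate $\mathrm{poly}(\text{size})\,T^{1-\alpha}$, on all learnable games exists if and only if $\mathrm{P}=\mathrm{PSPACE}$. Any fixed accuracy per round can nevertheless be reached in quasi-polynomial time. Finally, we prove that learnability is undecidable, even for tables of a fixed size. Both lower bounds hold for knapsack constraints with budgets $T/2$. As a consequence, Blackwell approachability of a finite union of polytopes is undecidable.
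\end{abstract}

\section{Introduction}

Without constraints, online decision making over finitely many actions is easy in two senses. Every problem admits sublinear regret, and one fast method, the exponentially weighted average algorithm, achieves it~\cite{CBL}.

Applications often add requirements that must hold on average, such as budgets, power limits or service levels. Mahdavi, Yang and Jin~\cite{MYJ} showed that a Lagrangian version of exponential weights, called LEWA, efficiently handles one \emph{stochastic} constraint, and they asked about problems with several criteria. Their stochastic assumption avoids an obstacle found by Mannor, Tsitsiklis and Yu~\cite{MTY}: there is a game with adversarial constraints in which regret and violation cannot both be sublinear. Most later work therefore restricts the adversary or weakens the benchmark.

The obstacle is absent from many games, however. Consider a workshop that receives a part of type 1 or type 2 in each round. It may assemble a product, which earns 1 and uses one part of each type, and for each type it must use no more than it receives. If $N_1$ and $N_2$ parts arrive, the best fixed assembly rate earns $\min\{N_1,N_2\}$. Assembling whenever both parts are in stock has regret at most 1 and no violation, on every sequence. The weaker benchmark proposed in~\cite{MTY}, the lower convex hull of the optimum, is identically zero here.

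This leaves two basic questions. \emph{Which constrained games can be learned against the true benchmark? When a game can be learned, can it be learned efficiently?} We answer them as follows.
\begin{enumerate}
\item[1)] The minimax value of the larger of regret and violation is either $O(\sqrt T)$ or $\Theta(T)$. It can be attained, up to an additive 1, in polynomial space, and approximated to any fixed accuracy per round in quasi-polynomial time (Theorems~\ref{thm:rate} and~\ref{thm:alg}).
\item[2)] Unless $\mathrm P=\mathrm{PSPACE}$, no polynomial-time algorithm has regret and violation $\mathrm{poly}(\text{size})\,T^{1-\alpha}$, even if it is promised that both can be kept at zero (Theorem~\ref{thm:pspace}).
\item[3)] No algorithm decides whether a game is learnable (Theorem~\ref{thm:undec}).
\item[4)] No algorithm decides whether a finite union of polytopes is approachable (Corollary~\ref{cor:app}). Thus Blackwell's criterion for convex sets~\cite{Bla} has no effective extension to such sets.
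\end{enumerate}
The lower bounds are the main results. They arise although the tables are explicit, the game has no state, and the learner may play fractional decisions.

\medskip
\noindent\textbf{Notations.} We write $[K]=\{1,\dots,K\}$ and $[z]_+=\max\{z,0\}$. The probability simplex in $\mathbb R^K$ is $\Delta_K$, the unit vectors are $\e_i$, and $\mathbf 1$ is the all-ones vector. Linear forms are homogeneous and have rational coefficients.

\section{Statement of the Problem}

A \emph{game} $G$ is a list of rational matrices $C^0,C^1,\dots,C^m\in[-1,1]^{K\times n}$, written out in full, of total bit length $|G|$. Rows are actions and columns are outcomes. The matrix $C^0$ holds the rewards, and the others hold the constraints, with thresholds shifted to zero. The learner knows $G$ and $T$. In round $t$ it chooses $\p_t\in\Delta_K$ and then sees the adversary's outcome $b_t\in[n]$. With $\q_t=\e_{b_t}$ and $\N=\sum_t\q_t$, let
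\begin{align*}
\OPT(\N)&=\max\{\p^\top C^0\N:\ \p\in\Delta_K,\ \p^\top C^j\N\ge0\text{ for all }j\in[m]\},\\
\text{Regret}_T&=\OPT(\N)-\sum_{t=1}^T\p_t^\top C^0\q_t,\qquad
\text{Violation}_T=\max_{j\in[m]}\Big[-\sum_{t=1}^T\p_t^\top C^j\q_t\Big]_+ .
\end{align*}
The \emph{loss} of a play is $\max\{\text{Regret}_T,\text{Violation}_T\}$. The loss of a strategy is the maximum over outcome sequences, and $V_T$ is the least loss of a strategy. We call $G$ \emph{learnable} if $V_T=o(T)$.

For a fixed sequence the loss is convex in $(\p_1,\dots,\p_T)$. Hence a randomized strategy with expected loss at most $\epsilon$ on every sequence has a deterministic \emph{mean strategy}, playing $\E[\p_t]$, with loss at most $\epsilon$.

We assume a \emph{margin} $\rho\in(0,1]$: some $\p^\circ$ satisfies $(\p^\circ)^\top C^j\e_b\ge\rho$ for all $j\in[m]$ and all $b$. A \emph{knapsack game} has a \emph{void} action whose reward is always $-1$ and whose constraint values are always $+1$, so that $\rho=1$. To see the reason for the name, take $(1+C^0_{ab})/2$ as the reward and $(1-C^j_{ab})/2$ as the consumption of resource $j$. Then each resource has budget $T/2$, and the void action earns and consumes nothing.

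\section{Related Works}

The model is a finite-horizon form of the one in~\cite{MTY}. That paper shows that the lower convex hull of $\OPT$ is attainable and that, for one constraint and an unknown horizon, it cannot be improved. It leaves open whether this remains true for two constraints, and the workshop example shows that it does not. Bernstein and Shimkin~\cite{BS} attain the hull by solving a matrix game and a best-response problem in each round. Related improvements on convex relaxations appear in~\cite{BMS,MPS}.

For stochastic constraints, the bounds of~\cite{MYJ} have been improved to $\widetilde O(\sqrt T)$, with~\cite{YNW} and without~\cite{YLL} Slater's condition. For adversarial constraints, known algorithms compete with decisions that are feasible in every round~\cite{SV,BMV}, earn a fraction of the optimum~\cite{ISSS,CCM,BCCF}, or degrade with the non-stationarity of the constraints~\cite{SKC}. These results do not say what is achievable against $\OPT$ in a given game.

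Blackwell~\cite{Bla} characterized the approachable convex sets. Hou~\cite{Hou} and Spinat~\cite{Spi} characterized the approachable closed sets through the existence of a suitable subset, and Vieille~\cite{Vie} treated known horizons through a differential game. Neither description is a decision procedure. The closest complexity result that we know is by Mannor and Tsitsiklis~\cite{MT}, who proved that checking Blackwell's condition is NP-hard. Hardness of regret minimization itself is known when exponentially many experts are accessed through an oracle~\cite{HK}. Undecidability is known for models with a state, such as multidimensional mean-payoff games on graphs~\cite{Vel} and partially observable decision processes~\cite{MHC}.

We use several existing ideas. Section~\ref{sec:upper} adapts response-based approachability~\cite{BS}, control with a guide~\cite{KS}, the limit game of~\cite{Vie}, and sampling in the style of~\cite{LMM}. Section~\ref{sec:pspace} starts from the proof of $\mathrm{IP}=\mathrm{PSPACE}$~\cite{Sha,She}, views it as a game against nature~\cite{Pap}, and encodes it in the manner of a quantified linear program~\cite{Sub}. Section~\ref{sec:undec} reduces from probabilistic automata, as~\cite{MHC} does, and computes with piecewise constant motion, as~\cite{AMP} does.

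\section{Full Information Constrained Regret Minimization}\label{sec:upper}

We begin with what can be achieved when computation is free. Put
\[
D=(K+1)(m+1),\qquad \Gamma=\frac{12}{\rho}\sqrt{\ln(2D)} .
\]

\begin{theorem}\label{thm:rate}
For every game there is a number $v\ge0$ such that $|V_T-vT|\le\Gamma\sqrt T$ for all $T$. In particular, a game is learnable if and only if $v=0$, and then $V_T\le\Gamma\sqrt T$.
\end{theorem}

The proof compares $V_T$ with two variants in which the adversary may choose any $\q_t\in\Delta_n$. Let $U_T$ be the minimax loss when $\q_t$ is revealed after $\p_t$ is chosen, and $W_T$ the minimax loss when it is revealed before. Clearly $V_T\le U_T$ and $W_T\le U_T$. Let $\g(\p,\q)\in[-1,1]^D$ list the numbers $\p^\top C^j\q$ and the entries of the vectors $C^j\q$, for $0\le j\le m$. We need three lemmas.

\begin{lemma}\label{lem:lip}\textnormal{[Exact Penalty]}
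For $\N\ge0$,
\[
\OPT(\N)=\max_{\p\in\Delta_K}\Big\{\p^\top C^0\N-\frac2\rho\max_{j\in[m]}[-\p^\top C^j\N]_+\Big\}.
\]
Hence, in the maximum norm, $\OPT$ is a $(3/\rho)$-Lipschitz function of $(C^j\N)_{j=0}^m$, and the loss is a positively homogeneous $(4/\rho)$-Lipschitz function of $\sum_t\g(\p_t,\q_t)$.
\end{lemma}
\begin{proof}
Feasible decisions pay no penalty. If $\p$ has largest violation $w>0$, mix it with $\p^\circ$, giving $\p^\circ$ the weight $w/(w+\rho\|\N\|_1)$. The mixture is feasible, and its reward is lower by at most $2w/\rho$. The formula gives the Lipschitz constants $1+2/\rho$ and $2+2/\rho$. \qed
\end{proof}

The algorithm in Figure~\ref{fig:alg} simulates a \emph{guide}, which is a strategy for the variant $W_T$. It uses exponential weights to keep the real play close to the simulated one.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Guided LEWA} ($\eta$ and a guide)\\
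initialize: $w^1_{i,+}=w^1_{i,-}=1$ for $i\in[D]$\\
\textbf{for} $t=1,\dots,T$\\
\hspace*{1em}Set $\lambda^t_i=(w^t_{i,+}-w^t_{i,-})/\sum_k(w^t_{k,+}+w^t_{k,-})$\\
\hspace*{1em}Find a saddle point $(\p_t,\widetilde\q_t)$ of $\max_\p\min_\q\boldsymbol\lambda_t^\top\g(\p,\q)$\\
\hspace*{1em}Give $\widetilde\q_t$ to the guide and obtain its reply $\widetilde\p_t$\\
\hspace*{1em}Play $\p_t$, observe $\q_t$, and set $\mathbf d_t=\g(\widetilde\p_t,\widetilde\q_t)-\g(\p_t,\q_t)$\\
\hspace*{1em}Set $w^{t+1}_{i,\pm}=w^t_{i,\pm}\exp(\pm\eta d^t_i)$\\
\textbf{end for}
\end{minipage}}
\caption{Following a guide that sees the adversary's move in advance}\label{fig:alg}
\end{figure}

\begin{lemma}\label{lem:guide}\textnormal{[Steering Inequality]}
$U_T\le W_T+\Gamma\sqrt T$.
\end{lemma}
\begin{proof}
The saddle point property gives
\[
\boldsymbol\lambda_t^\top\g(\widetilde\p_t,\widetilde\q_t)\le\boldsymbol\lambda_t^\top\g(\p_t,\widetilde\q_t)\le\boldsymbol\lambda_t^\top\g(\p_t,\q_t),
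\]
so $\boldsymbol\lambda_t^\top\mathbf d_t\le0$. The weights are exponential weights over $2D$ experts with gains $\pm d^t_i\in[-2,2]$. With $\eta=\sqrt{\ln(2D)/(2T)}$, the standard bound~\cite[Theorem 2.2]{CBL} yields
\[
\Big\|\sum_t\mathbf d_t\Big\|_\infty\le\sum_t\boldsymbol\lambda_t^\top\mathbf d_t+\frac{\ln(2D)}\eta+2\eta T\le\sqrt{8T\ln(2D)} .
\]
By Lemma~\ref{lem:lip}, the real loss exceeds the guide's loss by at most $\Gamma\sqrt T$. The guide's loss can be taken arbitrarily close to $W_T$. \qed
\end{proof}

\begin{lemma}\label{lem:sample}\textnormal{[Sampling Inequality]}
$U_T\le V_T+\Gamma\sqrt T$.
\end{lemma}
\begin{proof}
Run an optimal strategy for $V_T$ on independent outcomes $b_t\sim\q_t$, and let $\mathbf P_t$ be its decisions. Play $\p_t=\E[\mathbf P_t]$, which depends only on $\q_1,\dots,\q_{t-1}$. By independence, $\p_t^\top C^j\q_t=\E[\mathbf P_t^\top C^j\e_{b_t}]$. So the violation is at most $V_T$, and the regret is at most
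\[
V_T+\OPT\Big(\sum_t\q_t\Big)-\E\,\OPT\Big(\sum_t\e_{b_t}\Big)\le V_T+\frac3\rho\sqrt{2T\ln(2D)},
\]
by Lemma~\ref{lem:lip} and Hoeffding's bound on an expected maximum. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:rate}]
We have $U_{kT}\le kU_T$: hold each decision for a block of $k$ rounds, and report the block's average outcome to a strategy for $U_T$. We also have $kW_T\le W_{kT}$: give each $\q_t$ to a strategy for $W_{kT}$ a total of $k$ times, and play its average reply. Thus, for all $S$ and $T$,
\[
\frac{W_T}T\le\frac{W_{ST}}{ST}\le\frac{U_{ST}}{ST}\le\frac{U_S}S .
\]
With $v=\sup_TW_T/T$ this gives $W_T\le vT\le U_T$. Lemma~\ref{lem:guide} now gives $V_T\le U_T\le vT+\Gamma\sqrt T$, and Lemma~\ref{lem:sample} gives $V_T\ge vT-\Gamma\sqrt T$. \qed
\end{proof}

\subsection{Computing a Near-Optimal Strategy}

\begin{theorem}\label{thm:alg}
\textnormal{(a)} A learner that uses space $\mathrm{poly}(|G|,T)$ has loss at most $V_T+1$ on every game.

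\noindent\textnormal{(b)} Let $\epsilon>0$ and $S=\lceil4\Gamma^2/\epsilon^2\rceil$. A learner that uses time $\mathrm{poly}(|G|,S,n^S,\log T)$ per round has loss at most $(v+\epsilon)T+4S/\rho$.
\end{theorem}
\begin{proof}
(a) Restrict the entries of $\p_t$ to multiples of $1/(KT)$. Rounding an optimal strategy moves each decision by at most $1/T$ in $\ell_1$, so it adds at most 1 to the loss. The restricted game tree has depth $2T$, its moves have polynomial length, and its leaves are evaluated by linear programming. Depth-first search finds an optimal move.

(b) An optimal strategy for $V_S$ solves a linear program with one decision for each word of length less than $S$ and $m+1$ inequalities for each word of length $S$. Convert it as in Lemma~\ref{lem:sample}, computing the expectations by enumeration, and use it on $S$ blocks of $k=\lfloor T/S\rfloor$ rounds. The loss on these rounds is at most
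\[
k(V_S+\Gamma\sqrt S)\le T\big(v+2\Gamma/\sqrt S\big)\le(v+\epsilon)T .
\]
By Lemma~\ref{lem:lip}, the remaining rounds add at most $4S/\rho$. \qed
\end{proof}

\section{Hardness of Constrained Regret Minimization}\label{sec:pspace}

If $\mathrm P=\mathrm{PSPACE}$, then Theorem~\ref{thm:alg}(a) gives a polynomial-time learner with loss at most $\Gamma\sqrt T+1$ on every learnable game. We now prove a strong converse.

\begin{theorem}\label{thm:pspace}
Fix $c,\alpha>0$. Suppose that a deterministic learner runs in time $\mathrm{poly}(|G|,T)$ and has loss at most $|G|^cT^{1-\alpha}$ on every knapsack game that satisfies $V_T=0$ for all $T$. Then $\mathrm P=\mathrm{PSPACE}$. If a randomized learner meets this bound in expectation on every fixed sequence, then $\mathrm{BPP}=\mathrm{PSPACE}$.
\end{theorem}

In the workshop example, the constraints keep production below $\min\{N_1,N_2\}$, and small regret keeps it from falling far under that level. The learner is thus forced to track a nonlinear function of the past. Both of our lower bounds rest on this effect, which we first put in a general form.

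A \emph{ledger} has letters $b\in[n]$, accounts $j\in[J]$, and a rational speed $\Lambda\ge1$. A \emph{policy} reads a word and, after each letter, adds a real number to every account. Let $N_b$ be the number of occurrences of $b$, let $Y_{b,j}$ be the total added to account $j$ at these occurrences, and let $y_j=\sum_bY_{b,j}$. The ledger lists two kinds of requirements:
\begin{itemize}
\item some accounts are \emph{tracked}, and each of these has a target $\phi_j(\N)=\min_k\ell_{j,k}(\N)$, a minimum of finitely many linear forms;
\item there are finitely many \emph{side conditions} $s_i(\N,Y)\ge0$, with each $s_i$ a linear form.
\end{itemize}
The \emph{error} of $(\N,Y)$ is the largest of the numbers $|y_j-\phi_j(\N)|$, for tracked $j$, and $[-s_i(\N,Y)]_+$. A policy is \emph{perfect} if its additions lie in $[-\Lambda,\Lambda]$ and its error is zero after every word. A count vector $\N$ is \emph{solvable} if some $Y$ with $|Y_{b,j}|\le\Lambda N_b$ has error zero.

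\begin{lemma}\label{lem:ledger}\textnormal{[From Ledgers to Games]}
From a ledger one can compute in polynomial time a knapsack game $G$ and a number $\kappa$ with the following properties.
\begin{enumerate}
\item[(a)] If a perfect policy exists, then a strategy that does not use the horizon has loss zero in $G$ at all times.
\item[(b)] A strategy with horizon $T$ and loss at most $\epsilon$ induces, through \eqref{eq:add} below, a policy whose error is at most $\kappa\epsilon$ after every word of length at most $T$ whose count vector is solvable.
\end{enumerate}
The number $\kappa$ is polynomially bounded in $n$, $J$, $\Lambda$ and the largest absolute coefficient of the forms. The dimensions of $G$ depend only on $n$, $J$ and the number of forms.
\end{lemma}
\begin{proof}
The outcomes are the letters and a padding outcome $\bot$. The actions are the triples $(b,j,\pm)$ and the void action. On the letter $b$, we interpret a decision $\p$ as adding
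\begin{equation}\label{eq:add}
nJ\Lambda\,(p_{b,j,+}-p_{b,j,-})
\end{equation}
to account $j$. The outcome $\bot$ changes neither $\N$ nor $Y$. Any table of additions $\delta\in[-\Lambda,\Lambda]^{n\times J}$ is realized, without the void action, by $p_{b,j,\pm}=(1\pm\delta_{b,j}/\Lambda)/(2nJ)$.

There is one constraint for each form $\chi$ among the $\ell_{j,k}(\N)-y_j$ and the $s_i(\N,Y)$. For a non-void action and an outcome, the raw value of this constraint is the resulting change in $\chi$. The raw reward is the change in $\sum_jy_j$, where sums over $j$ in this proof run over tracked accounts. Let $H\ge1$ bound the absolute values of all raw values and all coefficients of $\N$ in these forms, and put $H'=2H(J+1)$. Divide raw constraint values by $H$ and raw rewards by $H'$. Give the void action reward $-1$ and constraint values $1$. This defines $G$.

For any play, let $\nu=2H\sum_tp^t_{\mathrm{void}}$. Then
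\begin{equation}\label{eq:rew}
H'\cdot(\text{total reward})=\sum_jy_j-(J+1)\nu .
\end{equation}
Let $\chi_b$ be the coefficient of $N_b$ in $\chi$, with $\chi_\bot=0$. The total of the constraint for $\chi$, multiplied by $H$, equals
\begin{equation}\label{eq:con}
\chi(\N,Y)+\sum_tp^t_{\mathrm{void}}(H-\chi_{b_t})\ \le\ \chi(\N,Y)+\nu .
\end{equation}
A feasible fixed decision therefore has $y_j\le\phi_j(\N)+\nu$. By \eqref{eq:rew},
\begin{equation}\label{eq:opt}
H'\cdot\OPT\le\sum_j\phi_j(\N).
\end{equation}
If $\N$ is solvable with witness $Y$, the fixed table $\delta_{b,j}=Y_{b,j}/N_b$, with $0/0=0$, shows that equality holds.

For (a), before each round tabulate what the perfect policy would add on each possible next letter, and realize this table. Then $\nu=0$, every constraint total is nonnegative, and the reward is $\sum_j\phi_j(\N)/H'\ge\OPT$.

For (b), pad the word with $\bot$ to length $T$. Put $\beta=H'\epsilon$ and $\xi_j=y_j-\phi_j(\N)$. The bound on the violation and \eqref{eq:con} give $\xi_j\le\nu+\beta$ and $s_i\ge-\nu-\beta$. The bound on the regret gives $\sum_j\xi_j\ge(J+1)\nu-\beta$. Together these imply $\nu\le(J+1)\beta$ and
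\[
\xi_j\ge(J+1)\nu-\beta-(J-1)(\nu+\beta)\ge-J\beta .
\]
So the error is at most $(J+2)\beta$, and we take $\kappa=(J+2)H'$. \qed
\end{proof}

A \emph{verifier graph} has layers $0,\dots,L$, with $L\ge1$, and its edges go from each layer to the next. An edge into layer $k$ has \emph{level} $k$. It may carry one label, ``$x_i=0$'' or ``$x_i=1$'', with $i\le k$. At step $k$ a fair coin $x_k$ is revealed, and then a prover moves a token along an edge of level $k$ whose label, if any, is true. The prover wins by reaching layer $L$. The next lemma restates the protocol of Shamir and Shen~\cite{Sha,She}; the Appendix gives the details.

\begin{lemma}\label{lem:ip}\textnormal{[Verifier Graph]}
From a quantified Boolean formula with truth value $\tau\in\{0,1\}$ one can compute in polynomial time a verifier graph whose layer $0$ is $\{s_0,s_1\}$, such that some deterministic prover always wins from $s_\tau$, and every prover wins from $s_{1-\tau}$ with probability at most $1/2$.
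\end{lemma}

\begin{proof}[of Theorem~\ref{thm:pspace}]
We make the learner play the prover. Take the graph of Lemma~\ref{lem:ip} and add entry edges $e_0,e_1$ of level $0$ into $s_0,s_1$. The ledger has letters $0,\dots,L$ and speed $2L+1$. For each $i\in[L]$ it has a tracked account $y_i$ with target $\min\{N_0,N_i\}$. For each edge it has an untracked account $y_e$, which we regard as a flow. The side conditions are:
\begin{enumerate}
\item[(i)] $y_e\ge0$ for every edge, and $y_{e_0}+y_{e_1}\ge N_0$;
\item[(ii)] outflow is at least inflow at every vertex below layer $L$;
\item[(iii)] $y_e\le y_i$ if $e$ has label $x_i=1$, and $y_e\le N_0-y_i$ if it has label $x_i=0$;
\item[(iv)] $Y_{b,e}=0$, written as two inequalities, whenever $b$ exceeds the level of $e$.
\end{enumerate}

\emph{The promise holds.} Let $F_e(x)\in\{0,1\}$ indicate whether the winning prover, entering through $e_\tau$, uses $e$ on the coins $x$. Extend $F_e$ multilinearly to $[0,1]^L$. With $u=N_0$, consider the policy that maintains
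\[
y_i=\min\{N_0,N_i\},\qquad y_e=u\,F_e(y_1/u,\dots,y_L/u),
\]
where $y_e=0$ if $u=0$. Conditions (i)--(iii) are linear and hold for the vector $(ux_i,uF_e(x))_{i,e}$ at every Boolean $x$. They hold for the policy by averaging over independent coins with means $y_i/u$. Condition (iv) holds because a letter $b\ge1$ changes none of $u,y_1,\dots,y_L$ except $y_b$, and $F_e$ does not depend on coins beyond the level of $e$.

On the cone $0\le y_i\le u$, the function defining $y_e$ is continuous. Its partial derivatives are bounded in absolute value by $1$ in each $y_i$ and by $L+1$ in $u$. One letter changes each argument by at most 1, so the additions are bounded by $2L+1$. The policy is therefore perfect. It follows that every count vector is solvable, and that the game $G$ of Lemma~\ref{lem:ledger} has $V_T=0$ for all $T$.

\emph{A good learner reveals $\tau$.} Fix an integer $u$, let $T=(L+1)u$, and put $\theta=\kappa|G|^cT^{1-\alpha}$. For $x\in\{0,1\}^L$, run the learner, or its mean strategy, on the word
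\[
0^{u}\,1^{ux_1}\,2^{ux_2}\cdots L^{ux_L}.
\]
By Lemma~\ref{lem:ledger}(b), the error at the end of the word is at most $\theta$. For an edge $e$ of level $k$, define $\widehat y_e=0$ if its label is false, and $\widehat y_e=[\sum_{b\le k}Y_{b,e}]_+$ otherwise. The point of this definition is that $\widehat y_e$ depends only on $x_1,\dots,x_k$.

If the label of $e$ is false, then $-\theta\le y_e\le2\theta$ by (i), (iii) and the tracking bound. Otherwise (i) and (iv) apply. In both cases $|\widehat y_e-y_e|\le(L+1)\theta$. Let $\mathrm{in}(s)$ and $\mathrm{out}(s)$ be the inflow and outflow of $\widehat y$. Let $\Sigma$ be the number of vertices plus the number of edges, and put $\Theta=2\Sigma(L+1)\theta$. By (i) and (ii), for every $x$,
\begin{equation}\label{eq:leak}
\sum_{s\text{ below layer }L}[\mathrm{in}(s)-\mathrm{out}(s)]_+\le\Theta,
\qquad \widehat y_{e_0}+\widehat y_{e_1}\ge u-\Theta .
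\end{equation}

Let $w=\widehat y_{e_{1-\tau}}$, which does not depend on $x$, and suppose $w>0$. Consider the randomized prover that starts at $s_{1-\tau}$. At a vertex $s$ it takes each outgoing edge $e$ with probability $\widehat y_e/\max\{\mathrm{in}(s),\mathrm{out}(s)\}$, and it gives up with the remaining probability. This prover uses only revealed coins and never takes an edge with a false label.

Fix $x$. By induction over the layers, the prover visits each vertex $s$ with probability at most $\mathrm{in}(s)/w$ and uses each edge $e$ with probability at most $\widehat y_e/w$. So it gives up at $s$ with probability at most $[\mathrm{in}(s)-\mathrm{out}(s)]_+/w$. By \eqref{eq:leak} it loses with probability at most $\Theta/w$. Averaging over $x$ and applying Lemma~\ref{lem:ip} gives $\Theta/w\ge1/2$. We conclude, also when $w=0$, that
\[
\widehat y_{e_{1-\tau}}\le2\Theta,\qquad \widehat y_{e_\tau}\ge u-3\Theta .
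\]

Finally, $\Theta$ is at most $u^{1-\alpha}$ times a polynomial in the length of the formula. So a polynomially large $u$ ensures $\Theta\le u/10$, and then
\[
Y_{0,e_\tau}\ge0.7u,\qquad Y_{0,e_{1-\tau}}\le0.2u .
\]
We compute $Y_{0,e_0}$ and $Y_{0,e_1}$ by running the learner on $0^u$, and thereby decide a PSPACE-complete problem in polynomial time. For a randomized learner, these two numbers are means of polynomially bounded random variables, so polynomially many runs estimate them well enough. \qed
\end{proof}

\section{Undecidability of Constrained Regret Minimization}\label{sec:undec}

We now turn from playing a learnable game to recognizing one.

\begin{theorem}\label{thm:undec}
There are fixed integers $K,n,m$ such that no algorithm decides whether a given knapsack game of these dimensions is learnable. This holds even under the promise that either a strategy that does not use the horizon has loss zero at all times, or $V_T=\Omega(T)$.
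\end{theorem}

We use the undecidability of emptiness for probabilistic automata of fixed dimension~\cite{Paz,BC}, in the following form. There is a fixed $d$ for which the following is undecidable. Given rational column-stochastic $d\times d$ matrices $M_1,M_2$, a rational $\boldsymbol\pi\in\Delta_d$ and a rational $\f\in[-1,1]^d$, is there a word $w=\sigma_1\cdots\sigma_k$ over $\{1,2\}$ with
\[
\f^\top M_w\boldsymbol\pi>0,\qquad\text{where }M_w=M_{\sigma_k}\cdots M_{\sigma_1}\,?
\]
Here $\f$ is the acceptance vector minus the cut point. We call such a word \emph{accepted}.

The adversary will simulate the automaton by moving mass around a network. It may cheat, but cheating incurs a fine that is paid to the learner. Reaching acceptance wins it a prize that the learner must cover.

\paragraph{The network.}
Put $M_0=2\boldsymbol\pi\mathbf 1^\top$. There are five nodes $\na,\nb_0,\nb_1,\nb_2,\nc$ and seven arcs: $\na\to\nb_\sigma$ and $\nb_\sigma\to\nc$ for $\sigma\in\{0,1,2\}$, and $\nc\to\na$. The arc $e=(\nb_\sigma\to\nc)$ has matrix $P_e=M_\sigma$, and the other arcs have $P_e=I$.

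A state $\x$ assigns a vector $x^s\in\mathbb R^d$, possibly with negative entries, to each node $s$. For an arc $e=(s\to s')$ and $i\in[d]$, the letter $(e,i)$ subtracts $\e_i$ from $x^s$ and adds $P_e\e_i$ to $x^{s'}$. We start from $\x=0$, so the state is a linear function of the count vector. We view each letter as a straight motion lasting one unit of time.

For $X\in\mathbb R^d$, write $\mu(X)=\mathbf 1^\top X$ and $\|X\|=d\|X\|_\infty$, so that $|\mu(X)|\le\|X\|_1\le\|X\|$. For a state, write $\|\x\|=\max_s\|x^s\|$. For $e=(s\to s')$, define
\begin{gather*}
\psi_e(\x)=\max_{r\notin\{s,s'\}}\|x^r\|,\\
\phi_e^-(\x)=\min\{0,\mu(x^s)-2\psi_e(\x)\},\qquad
\phi_e^+(\x)=\min\{0,\mu(x^{s'})-2\psi_e(\x)\}.
\end{gather*}
Let $\mathcal L_e$ be the convex cone on which $\phi_e^-=\phi_e^+=0$. The \emph{fine} for a letter $(e,i)$ is the change that it causes in $\phi_e^+-\phi_e^-$. During this letter $\psi_e$ is constant, $\mu(x^s)$ falls at rate 1, and $\mu(x^{s'})$ rises at rate 1 or 2. So the fine is at most 3, and it is at least the time spent outside $\mathcal L_e$. Let $\mathrm{Fine}$ denote the total fine of a word. The \emph{prize} at a state is
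\[
\phi_*(\x)=\min\{\f^\top x^{\na},\mu(x^{\na})\}-25\max_{r\ne\na}\|x^r\| .
\]
The next two lemmas show that the prize can exceed the fine exactly when some word is accepted.

\begin{lemma}\label{lem:yes}\textnormal{[Honest Simulation]}
If the automaton accepts a word, then some word of letters $(e,i)$ ends with $\phi_*>50d\cdot\mathrm{Fine}$.
\end{lemma}
\begin{proof}
Everything is positively homogeneous, so we may use letters for rational durations and scale up at the end. To \emph{send} $X\ge0$ along $e$ means to use each $(e,i)$ for time $X_i$.

First send $\boldsymbol\pi$ along $\na\to\nb_0$, then $\boldsymbol\pi$ along $\nb_0\to\nc$, then $2\boldsymbol\pi$ along $\nc\to\na$. This leaves $\boldsymbol\pi$ at $\na$ and zero elsewhere. It takes time 4, so its fine is at most 12.

Suppose $\na$ holds $X\ge0$ and the other nodes are empty. A \emph{lap} of type $\sigma$ sends the whole content along $\na\to\nb_\sigma$, then along $\nb_\sigma\to\nc$, then along $\nc\to\na$. It replaces $X$ by $M_\sigma X$. It incurs no fine, because $\psi_e=0$ and all entries are nonnegative while $e$ is in use.

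Let $\gamma=\f^\top M_w\boldsymbol\pi\in(0,1]$. Run $k$ laps of type 0 and then the laps that spell $w$. The prize is $2^k\gamma$, which exceeds $600d$ for large $k$. \qed
\end{proof}

\begin{lemma}\label{lem:no}\textnormal{[Potential Inequality]}
If the automaton accepts no word, then every word of letters $(e,i)$ ends with $\phi_*\le50d\cdot\mathrm{Fine}$.
\end{lemma}
\begin{proof}
Define
\[
h(X)=\min\Big\{\mu(X),\ \sup_{w\in\{1,2\}^*}[\f^\top M_wX]_+\Big\}.
\]
This function is 1-Lipschitz in $\ell_1$. If $\mu(X)\ge0$, then
\begin{equation}\label{eq:h}
0\le h(M_\sigma X)\le h(X)\le\mu(X)\qquad\text{for }\sigma=0,1,2 .
\end{equation}
For $\sigma=1,2$ this holds because $M_\sigma$ preserves $\mu$ and the supremum is over all words. For $\sigma=0$ it holds because no word is accepted, which gives $h(M_0X)=0$.

We give each arc a potential, defined on all states:
\begin{align*}
\Psi_{\nc\to\na}&=h(x^{\nc}+x^{\na}),\qquad
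\Psi_{\nb_\sigma\to\nc}=h(M_\sigma x^{\nb_\sigma}+x^{\nc}),\\
\Psi_{\na\to\nb_\sigma}&=\min\big\{h(x^{\na}+x^{\nb_\sigma}),\ h(M_\sigma(x^{\na}+x^{\nb_\sigma}))+\mu(x^{\na})\big\}.
\end{align*}
Each $\Psi_e$ vanishes at $0$, is nonnegative on $\mathcal L_e$, and does not increase during a letter $(e,i)$. It is 5-Lipschitz, since each $M_\sigma$ has $\ell_1$ operator norm at most 2.

Suppose a state holds $X$, with $\mu(X)\ge0$, at one node $s$ and is zero elsewhere. By \eqref{eq:h}, all arcs incident to $s$ then have the same potential. It equals $h(X)$ if $s\in\{\na,\nc\}$ and $h(M_\sigma X)$ if $s=\nb_\sigma$.

We claim that for $\x\in\mathcal L_e$ and $\x'\in\mathcal L_{e'}$, with $\delta=\|\x-\x'\|$,
\begin{equation}\label{eq:glue}
|\Psi_e(\x)-\Psi_{e'}(\x')|\le25\delta .
\end{equation}
This is clear if $e=e'$. Otherwise $e$ has an endpoint $s$ that is not an endpoint of $e'$, and
\[
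2\psi_e(\x)\le\mu(x^s)\le\psi_{e'}(\x)\le\psi_{e'}(\x')+\delta .
\]
By symmetry $2\psi_{e'}(\x')\le\psi_e(\x)+\delta$. Hence both $\psi_e(\x)$ and $\psi_{e'}(\x')$ are at most $\delta$. Let $\x^\circ$ agree with $\x$ at the common endpoint of $e$ and $e'$, if there is one, and be zero elsewhere. Then $\|\x-\x^\circ\|\le2\delta$ and $\|\x'-\x^\circ\|\le3\delta$. By the previous paragraph $\Psi_e(\x^\circ)=\Psi_{e'}(\x^\circ)$, and \eqref{eq:glue} follows.

Now define
\[
\Psi(\x)=\min_e\inf_{\x'\in\mathcal L_e}\big\{\Psi_e(\x')+25\|\x-\x'\|\big\}.
\]
This function is nonnegative and 25-Lipschitz. By \eqref{eq:glue} it equals $\Psi_e$ on $\mathcal L_e$, and in particular $\Psi(0)=0$. During a letter $(e,i)$ the state moves at speed at most $2d$. The times at which it lies in $\mathcal L_e$ form an interval, possibly empty, on which $\Psi$ does not increase. The remaining time is at most the fine. Summing over letters gives $\Psi(\x)\le50d\cdot\mathrm{Fine}$.

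It remains to show that $\phi_*\le\Psi$. If $\mu(x^{\na})<0$, then $\phi_*(\x)<0$. Otherwise let $\x^\circ$ agree with $\x$ at $\na$ and be zero elsewhere. Then $\x^\circ\in\mathcal L_{\nc\to\na}$, so
\[
\Psi(\x)\ge h(x^{\na})-25\|\x-\x^\circ\|\ge\phi_*(\x),
\]
where the last step uses the empty word in the definition of $h$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:undec}]
Build a ledger with the letters $(e,i)$ and two further letters $\oplus,\ominus$ that do not change the state. All accounts are tracked. The accounts $e^\pm$ have targets $\phi_e^\pm$, the account $*$ has target $\phi_*$, and an account $\circ$ has target $0$. Each target is a minimum of linear forms in $\N$. Take $\Lambda\ge1$ at least as large as the absolute value of every coefficient of these forms. The only side condition is
\[
s(\N,Y)=50d\sum_{e,i}\big(Y_{(e,i),e^+}-Y_{(e,i),e^-}\big)-y_*+Y_{\oplus,\circ}\ \ge\ 0 .
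\]
Let $G$ be the game of Lemma~\ref{lem:ledger}. Its dimensions depend only on $d$.

The \emph{exact} policy keeps every account equal to its target. Its additions are bounded by $\Lambda$, and it has $s=50d\cdot\mathrm{Fine}-\phi_*$. If the automaton accepts no word, this policy is perfect by Lemma~\ref{lem:no}. Lemma~\ref{lem:ledger}(a) then gives a strategy with loss zero.

Suppose that the automaton accepts a word. Take the word $\omega$ of Lemma~\ref{lem:yes}, and a positive integer $B$ that bounds the prize at every prefix of $\omega$. Let $\omega'=\oplus^B\ominus^B\omega$ have length $\ell$. After $\omega'$ the exact policy has $s=-\beta$ for some $\beta>0$.

Every prefix of $\omega'$ has a solvable count vector. For prefixes of length at most $2B$, the exact policy is a witness. For longer prefixes, change its totals to $Y_{\oplus,\circ}=B$ and $Y_{\ominus,\circ}=-B$. This leaves $y_\circ=0$ and covers the prize.

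Now let $T\ge\ell$, and replace each letter of $\omega'$ by a run of $k=\lfloor T/\ell\rfloor$ copies. By homogeneity, the count vector at the end of each run is solvable. By Lemma~\ref{lem:ledger}(b), some policy has error at most $\theta=\kappa V_T$ at all these times. So the amount that it adds to any account during a run is within $2\theta$ of $k$ times the exact policy's addition at the corresponding letter of $\omega'$. The contribution of a run to $s$ is a linear combination of these amounts, with absolute coefficients summing to at most $100d+1$. At the end of the word, therefore,
\[
-\theta\le s\le-k\beta+2\theta\ell(100d+1).
\]
Since $\beta$, $\ell$ and $\kappa$ do not depend on $T$, this gives $V_T=\Omega(T)$. \qed
\end{proof}

\begin{remark}
By Tarski's theorem, no first-order formula in the language of real closed fields characterizes the learnable games of these dimensions. This rules out every criterion of the same kind as Blackwell's condition or the convexity of $\OPT$. Failure of learnability does have finite certificates: by Theorem~\ref{thm:rate}, it occurs exactly when $V_T>\Gamma\sqrt T$ for some $T$.
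\end{remark}

\subsection{Approachability and Bandit Feedback}

In a repeated game with vector payoffs, a set is \emph{approachable} if some strategy drives the expected distance from the average payoff to the set to zero, uniformly over adversaries. It is \emph{weakly approachable} if this can be done by strategies that depend on the horizon.

\begin{corollary}\label{cor:app}
Given a finite game with rational vector payoffs and a finite union of rational polytopes, it is undecidable whether the union is approachable, and also whether it is weakly approachable. The numbers of actions and polytopes, and the dimension, can be fixed.
\end{corollary}
\begin{proof}
Take the game $G$ of Theorem~\ref{thm:undec}, and let $\Phi=\sum_j\phi_j/H'$ as in Lemma~\ref{lem:ledger}. Use the payoff vector $(\e_b,C^0_{ab},\dots,C^m_{ab})$ and the set
\[
\mathcal S=\{(\q,\mathbf z)\in\Delta_n\times[-1,1]^{m+1}:\ z_0\ge\Phi(\q),\ z_1,\dots,z_m\ge0\}.
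\]
Since $\Phi$ is a minimum of a fixed number of linear forms, $\mathcal S$ is a union of a fixed number of polytopes.

If no word is accepted, the strategy of Lemma~\ref{lem:ledger}(a) keeps the average payoff of the mixed decisions in $\mathcal S$. Sampling the actions adds bounded martingale differences, so $\mathcal S$ is approachable.

Suppose a word is accepted. Since $\OPT\le\Phi$ and $\Phi$ is Lipschitz, the loss of a play is at most a constant times $T$ times the distance to $\mathcal S$. As $V_T=\Omega(T)$, the set is not weakly approachable. \qed
\end{proof}

\begin{remark}
Theorems~\ref{thm:pspace} and~\ref{thm:undec} persist under other forms of feedback. Lemma~\ref{lem:ledger}(b) remains true if the learner sees $b_t$ before choosing $\p_t$, as in online resource allocation. For bandit feedback, add the side condition $\sum_bbN_b\ge0$, with the letters numbered from 1. It always holds, and it makes the constraint values of every non-void action reveal the outcome. The zero-loss strategies never use the void action, so they can be run with bandit feedback. The lower bounds still apply, because a bandit learner is a randomized full information learner.
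\end{remark}

\section{Conclusions and Future Works}

With several adversarial constraints, a finite game is either learnable at rate $\sqrt T$ or not learnable at all. Deciding which case holds is impossible, and learning efficiently in all games of the first kind is exactly as hard as polynomial space. Restrictions such as the stochastic assumption of~\cite{MYJ} are therefore needed for computational reasons too, even where no information-theoretic obstacle exists.

Three questions remain. Our undecidable family has a fixed but large number of constraints, and we do not know whether two suffice. Theorem~\ref{thm:pspace} concerns inverse-polynomial accuracy per round, so it leaves open whether the quasi-polynomial time in Theorem~\ref{thm:alg}(b) is necessary for constant accuracy. Finally, it would be useful to find broad classes of games, including the workshop example, in which the true benchmark can be attained in polynomial time.

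\appendix
\section{Proof of Lemma~\ref{lem:ip}}

We recall Shen's protocol~\cite{She} and check that its verifier needs little memory if it may reread its coins. Shamir~\cite{Sha} makes a similar observation about his protocol.

Write the formula as $Q_1X_1\cdots Q_rX_r\,\varphi$, where $\varphi$ is in conjunctive normal form with at most three literals per clause. We may assume that every variable occurs at most three times. To arrange this, replace the occurrences of each variable by fresh copies, quantify the copies existentially and innermost, and tie them to the variable by a cycle of implications.

Work over a finite field $\mathbb F$, read a literal as $X_i$ or $1-X_i$, and let
\[
P=\prod_{\text{clauses}}\Big(1-\prod_{l\in\text{clause}}(1-l)\Big).
\]
For a polynomial $A$ and a variable $X$, let $A_0$ and $A_1$ be the restrictions of $A$ to $X=0$ and $X=1$. Define three operations in $X$:
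\[
\forall:\ A_0A_1,\qquad \exists:\ 1-(1-A_0)(1-A_1),\qquad \text{linearize}:\ (1-X)A_0+XA_1 .
\]
Starting from $P$, for $i=r,\dots,1$, linearize $X_1,\dots,X_i$ and then apply $Q_i$ in $X_i$. This produces polynomials $P_M=P,P_{M-1},\dots,P_0$ with $M=O(r^2)$. Each has degree at most 3 in every variable, and $P_0$ is the constant $\tau$. Choose $|\mathbb F|$ to be the power of two in $[6M,12M)$.

The verifier begins with the claim $P_0=0$ or the claim $P_0=1$. In round $k$ it holds a claimed value of $P_{k-1}$ at the current point. Let $X$ be the variable of the operation that maps $P_k$ to $P_{k-1}$. The prover sends a polynomial of degree at most 3, alleged to be $P_k$ as a function of $X$ with the other coordinates fixed. The verifier applies the operation to it and rejects unless the result matches the claim at the current point. It then draws a fresh uniform value for $X$, and the value of the sent polynomial there becomes the new claim. After round $M$ it evaluates $P$ itself and compares.

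A true claim survives if the prover sends the true polynomials. If a claim is false, any polynomial that passes the check is wrong, so the next claim is true with probability at most $3/|\mathbb F|$. A false initial claim thus survives with probability at most $3M/|\mathbb F|\le1/2$.

Each fresh field element is formed from the coins revealed in the steps just after the prover's message, and all other coins are ignored. So every coordinate of the current point is a block of earlier coins whose position is known in advance. The polynomial $P$ can be evaluated one clause at a time. Hence the verifier stores only a constant number of field elements and reads coins one at a time on a fixed schedule.

Let the vertices be the pairs consisting of a step number and a memory content; there are polynomially many. A message is a choice among unlabelled edges. Reading a coin is a pair of labelled edges. A failed check leads to a vertex with no outgoing edge, and only accepting computations take a final step into the last layer. The two initial claims are the vertices $s_0$ and $s_1$. \qed

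\end{document}
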